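# Length-Free Learning of Infinitely Many Shapelets by Perturbing the Speed of Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapelet learning can be treated as Multiple-Instance Learning (MIL) by replacing a time series of length $L$ with the bag of its windows. The resulting guarantees deteriorate with $L$, even when each window covers half of the series. We show that one random number per series removes this dependence. Suppose that arbitrary signals are recorded at speeds that are uncertain by a factor $1+\eta$, and that shapelets have length at most $\ell$. Then the number of windows can be replaced by $L/(\ell\eta)$, which does not depend on the sampling rate. For ensembles of infinitely many kernelized shapelets, the sample complexity is logarithmic in this quantity, and the soft margin problem is solved to within $\epsilon$ of its global optimum in time $(L/(\ell\eta\epsilon))^{O(1/\epsilon^2)}L\log L$. We also prove that both gains are impossible in the worst case, already for $\ell=L/2$. The dependence on $\eta$ is nearly optimal for the sample size, and the exponent $1/\epsilon^2$ is optimal under Gap-ETH.

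## 1 Introduction

Shapelet Learning (SL) classifies a time series according to how well certain patterns match some part of it (Ye and Keogh, 2009; Hills et al., 2014; Grabocka et al., 2014). Suehiro et al. (2018, 2020) placed SL within MIL. They regard a series $\tau\in\mathbb R^L$ as the bag $B_\tau$ of its windows of length $\ell$, and they study the classifiers

$$g(\tau)=\sum_{u}w_u h_u(\tau),\qquad h_u(\tau)=\max_{x\in B_\tau}\langle u,\Phi(x)\rangle. \tag{1}$$

Here $\Phi$ is the feature map of a kernel, $w$ is a probability vector, and the *shapelets* $u$ range over the whole unit ball of the feature space. They prove a generalization bound and maximize the soft margin by boosting. Their weak learner solves a non-convex problem only locally, so the final classifier has no guarantee of optimality.

The reduction to MIL forgets that windows overlap. It produces bags of size $L-\ell+1$, and this number enters both the generalization bound and the cost of searching for shapelets. Recording the same signals at a higher sampling rate therefore makes the guarantees worse. Yet in the experiments of Suehiro et al. (2018), $\ell$ lies between $0.1L$ and $0.4L$, so a series has at most ten disjoint windows. Is the real size of such a bag $L$, or is it $L/\ell$?

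We show that it is essentially $L$ in the worst case. The hard cases, however, need all series to be recorded with almost exactly the same clock. If the speed of each series is uncertain by a factor $1+\eta$, the effective size is at most of order $L/(\ell\eta)$.

### 1.1 Our Contributions

We introduce a smoothed model of SL. The signals and labels are arbitrary, and only the speed of each recording is random. Such variation is present when different subjects perform the same action. A learner can also add it deliberately, as is commonly done for speech (Ko et al., 2015).

Our upper bounds cover the linear, polynomial and Gaussian kernels, and all shapelet lengths up to $\ell$ simultaneously. For a fixed kernel, put $Q=\Theta(L/(\ell\eta))$.

First, we prove a finite representer theorem (Theorem 1). On a sample of $m$ series, all shapelets are approximated by an explicit dictionary of size $(mQ/\epsilon)^{O(1/\epsilon^2)}$.

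Second, we use the dictionary to maximize the soft margin over all classifiers (1), up to an additive error $\epsilon$ (Theorem 2). When the other parameters are fixed, the running time is $O(L\log L)$.

Third, we prove a generalization bound of order $\log m\,\sqrt{\log(mQ)/m}\,/\rho$ at margin $\rho$ (Theorem 3). It stays bounded as the sampling rate tends to infinity.

Finally, we prove two lower bounds for $\ell=L/2$. With $J=\min\{L,1/\eta\}$, every learner needs $\Omega(\log J/(\rho^2\log\log J))$ examples for arbitrarily large $J$ (Theorem 4). Under Gap-ETH, the exponent of the running time cannot be reduced to $o(1/\epsilon^2)$ (Theorem 5).

The exponent makes our algorithm a complexity result rather than a practical method, and we report no experiments.

### 1.2 Comparison to Related Work

Sabato and Tishby (2012) showed that the sample complexity of MIL is polylogarithmic in the bag size. Their bounds, like those of Suehiro et al., diverge with $L$. Their lower bounds choose the instances of a bag freely, which is not possible for windows that mostly overlap.

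Babenko et al. (2011) handle infinite bags that are manifolds of bounded volume and curvature. Similarly, fast shapelet heuristics downsample the series (Grabocka et al., 2015). Both approaches rely on nearby windows being similar. We make no such assumption. Our signals may contain white noise, whose windows are all far apart, and their labels may depend on arbitrarily short pulses.

Zhang (2002) used the perceptron to approximate a linear predictor by a combination of $O(1/\epsilon^2)$ data points; see also Ben-David and Simon (2000). Applied to windows, this gives a search of size $(mL/\epsilon)^{O(1/\epsilon^2)}$. We use that argument as our first step. The new part is that the positions of the windows can be restricted to a set whose size does not depend on $L$.

Smoothed analysis is due to Spielman and Teng (2004), and its formulation through a density bound to Beier and Vöcking (2006). Chandrasekaran et al. (2024) study learning under Gaussian perturbation of every coordinate. Our perturbation is one-dimensional.

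Bandeira et al. (2014) proved that aligning many shifted signals is hard to approximate, by giving each constraint its own time slot. We borrow this device. Our reduction must work with a constant number of signals, so it stores many variables in the digits of each shift. Our sample lower bound follows the idea of linear probabilistically checkable proofs (Arora et al., 1998) and uses the codes of Randriambololona (2013).

### 1.3 Connection between Speed Perturbation and Bag Size

The inner product of two windows is a value of a cross-correlation. The cross-correlation of two signals of unit energy can oscillate many times only if they share sharply defined frequencies. A small change of speed moves these frequencies apart, an effect also emphasized by Mallat (2012).

We show that after the perturbation, the cross-correlation has expected quadratic variation $O(1/\eta)$, whatever the signals and their length. It is therefore close to a step function with few steps. The value $h_u(\tau)$ of a shapelet built from $k$ windows then depends, up to a small error, only on the order in which the steps occur. The number of possible orders does not depend on $L$.

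## 2 Preliminaries

Fix integers $1\le\ell_0\le\ell_1\le L$ with $L\ge2$, and let $n=\lceil L/\ell_1\rceil$. Finite sequences are extended by zero to $\mathbb Z$. Their cross-correlation is

$$(x\star x')(t)=\sum_j x[j]\,x'[j+t].$$

A *signal* is a real function $f\in L^2(\mathbb R)$ that vanishes outside $[0,2L]$ and satisfies $\int_I f^2\le1$ for every interval $I$ of length $2\ell_1$. Thus $\|f\|^2\le n$. For a speed $a\in[1,2]$, define

$$(\Pi_af)[j]=\sqrt a\int_{j-1}^{j}f(as)\,ds .$$

The map $\Pi_a$ is linear and does not increase norms. The *recording* of $f$ at speed $a$ is $\tau=((\Pi_af)[1],\dots,(\Pi_af)[L])$. It satisfies $\|\tau\|^2\le n$, and its windows of length at most $\ell_1$ have norm at most 1.

**Definition 1.** Let $\eta\in(0,1]$. A distribution $D$ of labeled series $(\tau,y)$, $y\in\{-1,1\}$, is *$\eta$-jittered* if $\tau$ is the recording of a random signal $f$ at a random speed $a$, and the conditional law of $a$ given $f$ has density at most $1/\eta$.

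The basic example has $a$ uniform on $[1,1+\eta]$. The law of $f$ is arbitrary, and $y$ may depend on both $f$ and $a$. The learner sees only an i.i.d. sample $S=((\tau_1,y_1),\dots,(\tau_m,y_m))$. We write

$$x_i(s,\ell)=(\tau_i[s+1],\dots,\tau_i[s+\ell]),\qquad 0\le s\le L-\ell .$$

We consider positive semidefinite kernels on the unit balls of the spaces $\mathbb R^\ell$ that have the form

$$K(x,x')=F(\langle x,x'\rangle,\|x\|^2,\|x'\|^2),\qquad K(x,x)\le1 .$$

We assume that $F$ is $\Lambda$-Lipschitz in the maximum norm on the triples that occur, with $\Lambda\ge1$. The linear kernel has $\Lambda=1$, the kernel $((1+\langle x,x'\rangle)/2)^p$ has $\Lambda=p$, and the Gaussian kernel $\exp(-\sigma\|x-x'\|^2)$ has $\Lambda=\max\{1,4\sigma\}$. The *effective bag size* is

$$Q=2\Lambda n/\eta .$$

Let $U_\ell$ be the unit ball of the feature space for length $\ell$, and let $U$ be the disjoint union of $U_{\ell_0},\dots,U_{\ell_1}$. For $u\in U_\ell$, the maximum in (1) is taken over windows of length $\ell$. Let $H_U=\{h_u\mid u\in U\}$, and let $\mathrm{conv}(H_U)$ be the set of its finite convex combinations.

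We put $\mathcal E_D(g)=\Pr[yg(\tau)\le0]$, and $\mathcal E_\rho(g)$ denotes the fraction of the sample with $y_ig(\tau_i)<\rho$. In our upper bounds, an arithmetic operation or an evaluation of $F$ has unit cost, and all implied constants are absolute.

## 3 Optimization Problem Formulation

For $\nu\in(0,1]$, the *soft margin* of $g$ is

$$\mathrm{SM}_D(g)=\max_{\rho\in[-1,1]}\Big(\rho-\frac1\nu\,\mathbb E_D\,(\rho-yg(\tau))_+\Big).$$

We define $\mathrm{SM}_S(g)$ in the same way with the empirical distribution. Note that $\mathrm{SM}_D(g)>0$ implies $\mathcal E_D(g)<\nu$. After elimination of the slack variables, the linear program of Suehiro et al. (2018) reads

$$\text{maximize }\ \mathrm{SM}_S(g)\quad\text{over } g\in\mathrm{conv}(H_U). \tag{2}$$

Their representer theorem places the optimal shapelets in the span of all training windows, whose number grows with $L$. Under jitter, a finite set of shapelets suffices.

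**Theorem 1 (Finite Representer Theorem).** *Let $D$ be $\eta$-jittered and let $\epsilon,\beta\in(0,1)$. Algorithm 1 constructs a finite set $\hat U\subseteq U$ with the following properties.*

*(i) For every $u\in U$ there is $\hat u\in\hat U$ such that $|h_u(\tau_i)-h_{\hat u}(\tau_i)|\le\epsilon$ for all but at most $25/\epsilon^2$ indices $i$.*

*(ii) Let $N_0=(mQ/(\epsilon\beta))^{O(1/\epsilon^2)}$. With probability at least $1-\beta$, we have $|\hat U|\le N_0$, and $\hat U$ and all values $h_{\hat u}(\tau_i)$ are computed in time $N_0L\log L$.*

The construction uses neither the labels nor $\eta$. The exceptions in (i) are the series from which $\hat u$ is built. They arise because a change of speed does not affect how a series correlates with itself. All proofs are given in the supplementary materials.

## 4 Algorithms

The dictionary is built from a set $A$ of integers, which we call *landmarks*. They record where the energy of a series or a cross-correlation changes appreciably.

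A *configuration* of order $r$ is an integer vector $\mathbf s=(s_{-1},s_0,s_1,\dots,s_r)$ with $s_0=0$. It describes the length $\ell=-s_{-1}$ and $r$ window positions. It is *valid* if $\ell_0\le\ell\le\ell_1$ and $0\le s_j\le L-\ell$ for all $j\ge1$. Put

$$A'=\{b-b'+e\mid b,b'\in A,\ e\in\{-1,0,1\}\}.$$

Join the indices $j$ and $j'$ whenever $s_j-s_{j'}\in A'$. The configuration is *anchored* if this graph is connected. Anchored configurations can be listed by choosing, for each $j\ne0$, its parent in a spanning tree and an element of $A'$. Hence there are at most $(3(r+2)|A|^2)^{r+1}$ of them.

**Algorithm 1: Dictionary**

*Inputs:* $\tau_1,\dots,\tau_m$, kernel $K$, $\epsilon$.

*Initialize:* $\gamma=\epsilon/5$, $k=\lfloor\gamma^{-2}\rfloor$, $\delta=\gamma^3/(10\Lambda)$, $A=\{0,\ell_0,\ell_1+1,L+1\}$.

1. Let $e_i(p)=\sum_{j\le p}\tau_i[j]^2$. The *cuts* of $\tau_i$ are $0$ and the positions $p$ at which $\lfloor ne_i(p)/\delta^2\rfloor$ exceeds its value at $p-1$. Add all cuts to $A$. A *block* of $\tau_i$ is a sequence $\tau_i\mathbf 1_{(p,q]}$, where $p\le q$ are cuts of $\tau_i$.
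2. For every two blocks $x,x'$ of different series, scan $c=x\star x'$ over $t=-L,\dots,L$. Mark $-L$. Then mark $t$ whenever $c(t)$ differs by more than $\delta$ from the value at the previous mark. Add all marks to $A$.
3. Take every $r\le k$, every choice of distinct indices $i_1,\dots,i_r$, every valid anchored configuration of order $r$, and all $\alpha_j\in\gamma^3\mathbb Z\cap[-\gamma,\gamma]$. Form $v=\sum_{j=1}^r\alpha_j\Phi(x_{i_j}(s_j,\ell))$.
4. Return the set $\hat U$ of all the vectors $v/\max\{1,\|v\|\}$.

**Algorithm 2: Soft margin maximization using Dictionary**

*Inputs:* $S$, kernel $K$, $\nu$, $\epsilon$.

1. Compute $\hat U$ and the values $h_{\hat u}(\tau_i)$.
2. Solve the finite linear program $\max\{\mathrm{SM}_S(g)\mid g\in\mathrm{conv}(H_{\hat U})\}$ to accuracy $\epsilon$, and return its solution $\hat g$.

**Theorem 2.** *Let $D$ be $\eta$-jittered. The output of Algorithm 2 satisfies*

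$$\mathrm{SM}_S(\hat g)\ge\sup_{g\in\mathrm{conv}(H_U)}\mathrm{SM}_S(g)-2\epsilon-\frac{50}{\nu\epsilon^2m}.$$

*Moreover, there is a sample size*

$$m=\tilde O\Big(\frac{\log(Q/\beta)}{\nu^2\epsilon^2}+\frac1{\nu\epsilon^3}\Big)$$

*for which, with probability at least $1-2\beta$, the algorithm runs in time $(Q/(\nu\epsilon\beta))^{O(1/\epsilon^2)}L\log L$ and*

$$\mathrm{SM}_D(\hat g)\ge\sup_{g\in\mathrm{conv}(H_U)}\mathrm{SM}_D(g)-4\epsilon .$$

Here $\tilde O$ hides logarithms of its argument.

The theorem also has a distribution-free reading. Take any distribution of series whose segments of length $2\ell_1$ have norm at most 1. The learner can view each training or test series as a step function and record it again at a uniform speed in $[1,1+\eta]$. It then competes with the best soft margin that any ensemble attains under this perturbation.

## 5 Generalization Bound of the Hypothesis Class

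Let $\mathfrak R_m(H_U)=\mathbb E\sup_{u\in U}\frac1m\sum_i\sigma_ih_u(\tau_i)$, where the $\sigma_i$ are independent uniform signs.

**Theorem 3.** *Let $D$ be $\eta$-jittered and $m\ge2$. Then*

$$\mathfrak R_m(H_U)=O\Big(\log m\sqrt{\frac{\log(mQ)}m}\Big).$$

*Consequently, for each $\rho>0$, with probability at least $1-\beta$ every $g\in\mathrm{conv}(H_U)$ satisfies*

$$\mathcal E_D(g)\le\mathcal E_\rho(g)+O\Big(\frac{\log m}{\rho}\sqrt{\frac{\log(mQ)}m}\Big)+\sqrt{\frac{\log(1/\beta)}{2m}} .$$

**Comparison with the existing bounds.** For one length $\ell$, the complexity term of Suehiro et al. (2018) is $\sqrt{d^*\log(m(L-\ell+1))}/(\rho\sqrt m)$, where $d^*$ is a VC dimension that can be as large as $\ell$ for the linear kernel. The term obtained from Sabato and Tishby (2012) is $\log(m(L-\ell+1))\log m/(\rho\sqrt m)$. Neither requires jitter, but both diverge when $L\to\infty$ with $L/\ell>1$ fixed. The bound of Theorem 3 does not change in this limit.

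Suehiro et al. (2018) suggested that using only a few shapelet lengths had cost them accuracy. In Theorems 1–3, all lengths up to $\ell_1$ are included at no extra cost.

## 6 Limits of SL with Overlapping Windows

In this section the kernel is linear, $\ell_0=\ell_1=\ell$ and $L=2\ell$. Thus $Q=4/\eta$.

### 6.1 Sample Complexity

**Theorem 4.** *There are constants $c,C>0$ and infinitely many integers $\kappa$ with the following property. Let $0<\rho\le c$ and $\min\{\ell,1/\eta\}\ge(\kappa^\kappa/\rho)^C$. For every learner that uses at most $c\kappa/\rho^2$ examples, there is an $\eta$-jittered distribution such that*

- *a single shapelet $u\in U$ satisfies $yh_u(\tau)\ge\rho$ almost surely, and*
- *the expected error of the learner is at least $1/4$.*

The learner may output any classifier. With $J=\min\{L,1/\eta\}$ and $\rho\ge\kappa^{-\kappa}$, the smallest admissible $J$ gives the lower bound $\Omega(\log J/(\rho^2\log\log J))$.

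Theorem 3 and the covering argument of Zhang (2002) give the upper bound $\tilde O(\log J/\rho^2)$ for constant error. The two bounds agree up to factors polynomial in $\log\log J$ and $\log(1/\rho)$, which we do not remove. In particular, no bound independent of $L$ holds without jitter, even at a constant margin.

### 6.2 Running Time

The randomized Gap Exponential Time Hypothesis (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017) asserts the following for some $\lambda>0$. No randomized algorithm with running time $O(2^{\lambda N})$ distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least $\lambda N$ clauses.

**Theorem 5.** *Assume randomized Gap-ETH, and let $\nu=1$. For no function $\varphi$ is there an algorithm that, given $\epsilon$ and examples from any $\eta$-jittered distribution $D$, runs in time*

$$\varphi(\epsilon)\,(L/\eta)^{o(1/\epsilon^2)}$$

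*and outputs with probability at least $2/3$ an ensemble $g\in\mathrm{conv}(H_U)$ whose soft margin $\mathrm{SM}_D(g)$ is within $\epsilon$ of the optimum.*

Here an algorithm is a Turing machine that reads its examples to any precision it chooses. The theorem concerns algorithms that output an ensemble, as Algorithm 2 does. The hard distributions have $1/\eta\le L^{O(1)}$. So without jitter, the time $\varphi(\epsilon)L^{o(1/\epsilon^2)}$ is not achievable either.

## Appendix A. Supplementary materials

### A.1 Proof of Theorem 1

**Definition 2.** For $c:\mathbb Z\to\mathbb R$, let

$$V(c)^2=\sup_{t_0<\dots<t_p}\ \sum_{j=1}^p\big(c(t_j)-c(t_{j-1})\big)^2 .$$

The next lemma contains the only use of the random speed. Its proof combines the admissibility computation for wavelets (Grossmann and Morlet, 1984) with a discrete form of the embedding of a Besov space into functions of bounded quadratic variation (Peetre, 1976).

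**Lemma 1.** *Let $f\in L^2(\mathbb R)$ be real with bounded support, and let $v$ be a finite real sequence. If $a\in[1,2]$ has density at most $1/\eta$, then*

$$\mathbb E\,V(\Pi_af\star v)^2\le 72\pi\|f\|^2\|v\|^2/\eta .$$

*Proof.* Assume $\|f\|=\|v\|=1$. Put $f_a(s)=\sqrt af(as)$ and $x=\Pi_af$. We use Fourier transforms with kernel $e^{-2\pi i\xi s}$. Since $|\hat f|$ is even,

$$\mathbb E|\hat f_a(\xi)|^2\le\frac1\eta\int_1^2|\hat f(\xi/a)|^2\frac{da}a=\frac1\eta\int_{|\xi|/2}^{|\xi|}|\hat f(\zeta)|^2\frac{d\zeta}\zeta . \tag{3}$$

Let $\chi=\mathbf 1_{[0,1]}$. The sequence $x$ consists of the integer samples of $f_a*\chi$. Hence $\hat x(\omega)=\sum_{p\in\mathbb Z}\hat f_a(\omega+p)\hat\chi(\omega+p)$ for almost every $|\omega|\le1/2$. As $\sum_p|\hat\chi(\omega+p)|^2=1$, the Cauchy–Schwarz inequality gives

$$|\hat x(\omega)|^2\le\sum_p|\hat f_a(\omega+p)|^2 .$$

For $\zeta>0$, count the integers $p\neq0$ with $\zeta\le|\omega+p|\le2\zeta$. There are none if $\zeta<1/4$, and otherwise at most $2(\zeta+1)\le10\zeta$. By (3) and $\int_0^\infty|\hat f|^2=1/2$, the terms with $p\ne0$ have total expectation at most $5/\eta$.

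For $q\ge1$, define

$$O_q=\{\omega:2^{-q-1}<|\omega|\le2^{-q}\},\qquad \mu_q=5\cdot2^{-q}+4\int_{2^{-q-2}}^{2^{-q}}|\hat f|^2 .$$

Then $\sum_q\mu_q\le9$. Applying (3) to the term $p=0$ as well, we obtain

$$\mathbb E|\hat x(\omega)|^2\le2^q\mu_q/\eta\qquad(\omega\in O_q). \tag{4}$$

Let $c=x\star v$, and let $c_q$ be the real sequence with transform $\hat c\,\mathbf 1_{O_q}$. Then $c=\sum_qc_q$ pointwise, so $V(c)\le\sum_qV(c_q)$.

All real $z,z'$ satisfy

$$(z-z')^2\le2\big|z|z|-z'|z'|\big|\le2(|z|+|z'|)\,|z-z'|.$$

By the first inequality, $V(c_q)^2$ is at most twice the total variation of $c_q|c_q|$. The second inequality, applied to consecutive integers, then gives

$$V(c_q)^2\le4\|c_q\|\,\|c_q(\cdot+1)-c_q\|\le8\pi2^{-q}\|c_q\|^2 .$$

Since $|\hat c|=|\hat x||\hat v|$, it follows from (4) that $\mathbb EV(c_q)^2\le(8\pi/\eta)\,\mu_q\int_{O_q}|\hat v|^2$. By the inequalities of Minkowski and Cauchy–Schwarz,

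$$\mathbb EV(c)^2\le\frac{8\pi}\eta\Big(\sum_q\mu_q\Big)\Big(\sum_q\int_{O_q}|\hat v|^2\Big)\le\frac{72\pi}\eta.\qquad\blacksquare$$

**Lemma 2.** *The landmarks of Algorithm 1 satisfy $\mathbb E|A|\le m^2(Q/\epsilon)^{O(1)}$.*

*Proof.* Each series has at most $1+n^2/\delta^2$ cuts, and hence $(Q/\epsilon)^{O(1)}$ blocks. Fix $i\ne i'$. Condition on the signal $f$ behind $\tau_i$ and on $\tau_{i'}$, and fix a block $x'$ of $\tau_{i'}$. The speed $a$ of $\tau_i$ still has density at most $1/\eta$.

The blocks of $\tau_i$ depend on $a$, so we compare them with a family that does not. Split $[0,2L]$ into at most $1+64n^2/\delta^2$ intervals, on each of which $\int f^2\le\delta^2/(64n)$. Let $\mathcal I$ consist of the unions of consecutive intervals, including the empty union.

A block $x=\tau_i\mathbf 1_{(p,q]}$ equals $\Pi_a(f\mathbf 1_{(ap,aq]})$. It is therefore within $\delta/(4\sqrt n)$ of $\Pi_a(f\mathbf 1_I)$ for some $I\in\mathcal I$. As $\|x'\|\le\sqrt n$, the sequence $x\star x'$ is uniformly within $\delta/4$ of $c_I=\Pi_a(f\mathbf 1_I)\star x'$.

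Thus $c_I$ changes by at least $\delta/2$ between consecutive marks of $x\star x'$. For every block $x$, the number of marks is at most

$$1+4\delta^{-2}\sum_{I\in\mathcal I}V(c_I)^2 .$$

By Lemma 1, this has expectation at most $1+288\pi|\mathcal I|n^2/(\delta^2\eta)$. Summing over all pairs of blocks proves the claim. $\blacksquare$

For integers $p,p'$, write $p\sim p'$ if $p\ge b\Leftrightarrow p'\ge b$ for all $b\in A$.

**Lemma 3.** *Let $s,t$ be window positions for length $\ell$, and let $s',t'$ be window positions for length $\ell'$. Suppose that*

$$s\sim s',\quad s+\ell\sim s'+\ell',\quad t\sim t',\quad t+\ell\sim t'+\ell',\quad t-s\sim t'-s'.$$

*If $i\ne i'$, or if $i=i'$, $s=t$ and $s'=t'$, then*

$$\big|K(x_i(s,\ell),x_{i'}(t,\ell))-K(x_i(s',\ell'),x_{i'}(t',\ell'))\big|\le\gamma^3 .$$

*Proof.* If $\bar p$ is the last cut of $\tau_i$ not exceeding $p$, then $e_i(p)-e_i(\bar p)<\delta^2/n$. Round both ends of $(s,s+\ell]$ down to cuts. This gives a block $x$ within $2\delta/\sqrt n$ of $\tau_i\mathbf 1_{(s,s+\ell]}$. The interval $(s',s'+\ell']$ gives the same block. Define a block $x'$ of $\tau_{i'}$ from $(t,t+\ell]$ in the same way.

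The squared norms of corresponding windows differ by at most $2\delta^2/n\le2\delta$. This settles the case $i=i'$.

Let $i\ne i'$. All sequences involved have norm at most $\sqrt n$, so

$$\big|\langle x_i(s,\ell),x_{i'}(t,\ell)\rangle-(x\star x')(t-s)\big|\le4\delta ,$$

and the same holds for the primed positions. The lags $t-s$ and $t'-s'$ have the same last mark. Hence the two values of $x\star x'$ differ by at most $2\delta$. Each argument of $F$ thus changes by at most $10\delta$, and $10\Lambda\delta=\gamma^3$. $\blacksquare$

Call configurations $\mathbf s,\mathbf s'$ of the same order *equivalent* if

$$s_j+b\ge s_{j'}+b'\iff s'_j+b\ge s'_{j'}+b'$$

for all indices $j,j'$ and all $b,b'\in A$. Since $0\in A$, this implies $s_j-s_{j'}\sim s'_j-s'_{j'}$. Since also $\ell_0,\ell_1+1,L+1\in A$, equivalence preserves validity.

**Lemma 4.** *Let $\mathbf s$ be valid.*

*(a) It is equivalent to an anchored configuration.*

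*(b) If $\mathbf s'$ is equivalent to $\mathbf s$, then for every integer $t\in[0,L-\ell]$ there is an integer $t'\in[0,L-\ell']$ with $t-s_j\sim t'-s_j'$ for all $j\ge-1$.*

*Proof.* (a) The equivalence class is finite. Choose a member with the smallest sum of coordinates. Suppose that its graph has a component not containing the index 0, and subtract 1 from all coordinates in that component. The differences that change lie outside $A'$ and change by 1. So no comparison changes, which contradicts minimality.

(b) Let $s_j+b$ be the largest number of this form, with $b\in A$, that does not exceed $t$. It exists because $s_0+0\le t$. Put $t'=s_j'+b$. For all $j'$ and $b'\in A$,

$$t\ge s_{j'}+b'\iff s_j+b\ge s_{j'}+b'\iff t'\ge s'_{j'}+b'.$$

This is the required relation. The cases $(j',b')=(0,0)$ and $(-1,L+1)$ show that $0\le t'\le L-\ell'$. $\blacksquare$

*Proof of Theorem 1.* Fix $u\in U_\ell$. We reach $\hat u$ in four steps. Throughout, we use $|h_v(\tau)-h_{v'}(\tau)|\le\|v-v'\|$ for vectors in the same feature space.

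*Step 1: few windows.* Start from $v=0$. Suppose that a series not used so far has a window $x$ with $|\langle u-v,\Phi(x)\rangle|>\gamma$. Add $\pm\gamma\Phi(x)$ to $v$, with the sign of this inner product, and project onto the unit ball. This lowers $\|u-v\|^2$ by more than $2\gamma^2-\gamma^2=\gamma^2$.

The process therefore stops after $r\le k$ updates. Projection only rescales, so

$$v=\sum_{j=1}^r\alpha_j\Phi(x_{i_j}(s_j,\ell)),\qquad|\alpha_j|\le\gamma,\qquad\|v\|\le1,$$

with distinct $i_j$. On every unused series, $|h_u-h_v|\le\gamma$.

*Step 2: rounding.* Round the $\alpha_j$ toward zero to multiples of $\gamma^3$. The resulting vector $v_1$ has $\|v_1-v\|\le k\gamma^3\le\gamma$. Its coefficients satisfy $\|\alpha\|_1\le1/\gamma$.

*Step 3: moving the windows.* By Lemma 4(a), there is an anchored configuration $\mathbf s'$ equivalent to $(-\ell,0,s_1,\dots,s_r)$. Let $v_2$ be built from $\mathbf s'$ with the same series and coefficients as $v_1$.

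Take any window position $t$ in an unused series, and let $t'$ be given by Lemma 4(b). The indices $0$ and $-1$ give $t\sim t'$ and $t+\ell\sim t'+\ell'$. Equivalence gives $s_j\sim s_j'$ and $s_j+\ell\sim s_j'+\ell'$. Hence Lemma 3 applies to every term, and the responses of $v_1$ at $t$ and of $v_2$ at $t'$ differ by at most $\|\alpha\|_1\gamma^3\le\gamma$. Exchanging the two configurations, we obtain $|h_{v_1}-h_{v_2}|\le\gamma$ on every unused series.

*Step 4: normalization.* The $i_j$ are distinct, so Lemma 3 applies to every entry of the Gram matrix of the chosen windows. Therefore

$$\|v_2\|^2\le\|v_1\|^2+\|\alpha\|_1^2\gamma^3\le(1+\gamma)^2+\gamma\le(1+2\gamma)^2 .$$

The vector $\hat u=v_2/\max\{1,\|v_2\|\}$ lies in $\hat U$ and is within $2\gamma$ of $v_2$.

The total error on unused series is at most $5\gamma=\epsilon$. This proves (i).

For (ii), counting the choices in step 3 of the algorithm gives

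$$|\hat U|\le(2m|A|/\epsilon)^{O(1/\epsilon^2)}. \tag{5}$$

Lemma 2 and Markov's inequality yield the size bound. The landmarks require $m^2(Q/\epsilon)^{O(1)}$ cross-correlations. Each value $h_{\hat u}(\tau_i)$ requires at most $k$ cross-correlations and the prefix sums $e_i$. Each cross-correlation takes time $O(L\log L)$ by the fast Fourier transform. $\blacksquare$

### A.2 Proofs of Theorems 2 and 3

*Proof of Theorem 3.* Let $\mathcal N(\epsilon)$ be the covering number of $\{(h_u(\tau_i))_{i\le m}\mid u\in U\}$ in the maximum norm. By Theorem 1(i), we obtain a cover by taking the vectors of $\hat U$ and overwriting at most $k$ coordinates with multiples of $\epsilon$ in $[-1,1]$. Hence $\mathcal N(\epsilon)\le|\hat U|(1+3m/\epsilon)^k$. By (5), Lemma 2 and Jensen's inequality,

$$\mathbb E\log\mathcal N(\epsilon)=O\big(\epsilon^{-2}\log(mQ/\epsilon)\big).$$

The truncated form of Dudley's inequality (Srebro et al., 2010) gives

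$$\mathfrak R_m(H_U)\le\frac4{\sqrt m}+\frac{12}{\sqrt m}\int_{1/\sqrt m}^1\mathbb E\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon .$$

This proves the first claim. The second follows from the margin bound for convex hulls (Mohri et al., 2012, Corollary 6.1): with probability at least $1-\beta$, every $g\in\mathrm{conv}(H_U)$ satisfies

$$\mathcal E_D(g)\le\mathcal E_\rho(g)+\frac2\rho\mathfrak R_m(H_U)+\sqrt{\frac{\log(1/\beta)}{2m}}.\qquad\blacksquare$$

*Proof of Theorem 2.* Given $g=\sum w_uh_u$, put $g'=\sum w_uh_{\hat u}$. Let $p_i$ be the total weight of the shapelets for which $i$ is exceptional. Then

$$|g(\tau_i)-g'(\tau_i)|\le\epsilon+2p_i,\qquad\sum_ip_i\le25/\epsilon^2 .$$

The maximum defining the soft margin is unchanged if $\rho$ ranges over $\mathbb R$. Replacing $\rho$ by $\rho-\epsilon$ therefore shows that $\mathrm{SM}_S(g')\ge\mathrm{SM}_S(g)-\epsilon-50/(\nu\epsilon^2m)$. Solving the linear program loses at most another $\epsilon$, which proves the first claim.

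The functions $(\rho-yg(\tau))_+$ with $|\rho|\le1$ take values in $[0,2]$. By contraction, their Rademacher complexity is at most $\mathfrak R_m(H_U)+m^{-1/2}$. So with probability at least $1-\beta$,

$$\sup_g|\mathrm{SM}_S(g)-\mathrm{SM}_D(g)|=O\Big(\frac1\nu\Big(\mathfrak R_m(H_U)+\sqrt{\frac{\log(2/\beta)}m}\Big)\Big).$$

By Theorem 3, the stated $m$ makes this at most $\epsilon/2$. It also makes $50/(\nu\epsilon^2m)\le\epsilon$. The running time follows from Theorem 1(ii), since the linear program takes time polynomial in $m$, $|\hat U|$ and $1/\epsilon$. $\blacksquare$

### A.3 Proof of Theorem 4

The position of the best window will act as a certificate, which the inner product verifies. We first show that cross-correlations can simulate trigonometric polynomials.

Fix a period $P$ and integer frequencies $\omega_1,\dots,\omega_M\in(0,P/2)$, with repetitions allowed. We call the indices *channels*. For $v,v'\in\mathbb R^M$, put

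$$[v,v'](t)=\sum_{c=1}^Mv_cv_c'\cos(2\pi\omega_ct/P),\qquad t\in\mathbb Z.$$

This function has mean zero over a period.

**Lemma 5.** *Let $\gamma\in(0,1)$. There are integers $T,W$ with $P/\gamma\le T\le W\le(MP/\gamma)^{O(1)}$ and an explicit linear isometry $\Psi:\mathbb R^M\to\mathbb R^W$ such that*

$$\big|(\Psi v\star\Psi v')(t)-(1-|t|/T)_+\,[v,v'](t)\big|\le\gamma$$

*for all $t\in\mathbb Z$ and all $v,v'$ in the unit ball.*

*Proof.* Let $q=\lceil2/\gamma\rceil$ and $T=qP$. Replace each channel by $q$ copies with entries scaled by $q^{-1/2}$. This preserves norms and $[v,v']$. There are now $M'=qM$ channels, and all entries have absolute value at most $q^{-1/2}$.

Put $\psi_c[j]=\sqrt{2/T}\cos(2\pi\omega_cj/P)$ for $1\le j\le T$. The sum of $\cos(2\pi\omega_c(2j+t)/P)$ over any $P$ consecutive values of $j$ is zero. Hence $\|\psi_c\|=1$, and $(\psi_c\star\psi_c)(t)$ is within $P/T\le\gamma$ of $(1-|t|/T)_+\cos(2\pi\omega_ct/P)$.

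Let $p_c=2M'c^2+c$. The differences $p_c-p_{c'}$ with $c\ne c'$ are nonzero and distinct. Indeed, the residue modulo $2M'$ determines $c-c'$, and then the value determines $c+c'$.

Define $\Psi v$ by placing $v_c\psi_c$ at offset $2Tp_c$. At lag $t$, the pieces $c$ and $c'$ overlap only if $|t-2T(p_{c'}-p_c)|<T$. If $|t|<T$, each piece meets only its own counterpart, and the estimate follows from $\sum_c|v_cv'_c|\le1$. Otherwise at most one pair of pieces meets, and it contributes at most $1/q\le\gamma$. $\blacksquare$

We need two further observations.

**Digits.** Let $P=b^N$ for an integer $b\ge5$, and put $z_j(t)=2\pi b^{j-1}t/P$ for $j\le N$. By choosing the base-$b$ digits of $t$, we can bring all $z_j(t)$ within $2\pi/b$ of any prescribed angles modulo $2\pi$. For nonzero $\xi\in\{-2,\dots,2\}^N$, the function $\cos(\xi\cdot z(t))$ has frequency $|\sum_j\xi_jb^{j-1}|\in(0,P/2)$.

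**Small jitter.** For $w\in\mathbb R^W$ with $\|w\|\le1$, let $f_w$ equal $w[j]$ on $(W+j-1,W+j]$ and zero elsewhere. Then $\Pi_1f_w$ is $w$ delayed by $W$. For $a\in[1,1+\eta]$, both $\Pi_af_w$ and $\Pi_1f_w$ are supported in $[1,2W]$. Since $|f_w|\le1$ and $(\Pi_af_w)[j]=a^{-1/2}\int_{a(j-1)}^{aj}f_w$, their entries differ by at most $5W\eta$. Thus

$$\|\Pi_af_w-\Pi_1f_w\|\le8W^2\eta . \tag{6}$$

For a binary linear code $\mathcal C$, let $\mathcal C^2$ be the span of the coordinatewise products $\alpha*\alpha'$ of its codewords.

**Lemma 6** (Randriambololona, 2013, Theorem 1). *There is $\lambda\in(0,1/2]$ such that, for infinitely many $N$, some linear code $\mathcal C\subseteq\mathbb F_2^N$ has dimension at least $\lambda N$, and $\mathcal C^2$ has minimum distance at least $\lambda N$.*

**Lemma 7.** *There is $c_0>0$ such that the following holds for infinitely many $\kappa$. There are channels with $M,P\le\kappa^{O(\kappa)}$, a number $\theta\in[0,1]$, and vectors $v_Y$ $(Y\in\{0,1\}^\kappa)$ and $v'_i$ $(i\le\kappa)$ in the unit ball, such that*

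$$\max_t\,[v_Y,v_i'](t)\ \begin{cases}\ \ge\theta+c_0&\text{if }Y_i=1,\\ \ \le\theta-c_0&\text{if }Y_i=0.\end{cases}$$

*Proof.* Take a code from Lemma 6 and let $\kappa$ be its dimension. After permuting coordinates, each $Y$ extends to a codeword $E(Y)$ that begins with $Y$. Let $\mathcal C_0$ and $\mathcal C_1$ consist of the words of $\mathcal C^2$ whose first $\kappa$ bits have even and odd sum, respectively.

Write $\alpha=E(Y)$ and $\alpha'=E(\mathbf e_i)$, where $\mathbf e_i$ is the $i$-th unit vector. Then $\alpha*\alpha'\in\mathcal C_{Y_i}$. Fix $w^1\in\mathcal C_1$. For $z\in\mathbb R^N$, define

$$G(z)=\mathop{\mathbb E}_{\zeta\in\mathcal C_0^\perp}(-1)^{\zeta\cdot w^1}\prod_{j=1}^N(\cos z_j)^{2-\zeta_j},\qquad G_{Y,i}(z)=\frac1N\sum_{j=1}^N(-1)^{\alpha_j\alpha'_j}\cos z_j ,$$

where $\zeta$ is uniform and its entries are read as 0 or 1. Both functions are at most 1. The first tests whether $z$ encodes a word of $\mathcal C_1$, and the second compares that word with $\alpha*\alpha'$.

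If $Y_i=1$, both functions equal 1 at $z=\pi(\alpha*\alpha')$.

Let $Y_i=0$ and take any $z$. Let $w_j=1$ if $\cos z_j<0$, and $w_j=0$ otherwise. There are two cases.

- If $w\in\mathcal C_1$, then $w$ differs from $\alpha*\alpha'$ in at least $\lambda N$ places. The corresponding terms of $G_{Y,i}$ are nonpositive, so $G_{Y,i}(z)\le1-\lambda$.
- If $w\notin\mathcal C_1$, then $(-1)^{\zeta\cdot(w+w^1)}$ takes each sign for half of the $\zeta$. Each term of $G$ is this sign times a number in $[p^2,p]$, where $p=\prod_j|\cos z_j|$. So $G(z)\le(p-p^2)/2\le1/8$.

In both cases $G(z)+G_{Y,i}(z)\le2-\lambda$.

Now substitute $z=z(t)$ with $b=\lceil4\pi(2N+1)/\lambda\rceil$. The function $G+G_{Y,i}$ is $(2N+1)$-Lipschitz in the maximum norm. By the observation on digits, its maximum over $t$ is at least $2-\lambda/2$ when $Y_i=1$.

It remains to separate the dependence on $Y$ from that on $i$. Expanding the products gives

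$$G(z)=\sum_{\xi\in\{-2,\dots,2\}^N}g_\xi\cos(\xi\cdot z),\qquad\sum_\xi|g_\xi|\le1 .$$

For each $\xi\ne0$, use one channel, with entry $\sqrt{|g_\xi|}$ in $v_Y$ and entry $\mathrm{sign}(g_\xi)\sqrt{|g_\xi|}$ in $v_i'$. For each $j$, use two channels of frequency $b^{j-1}$, with entries $(1,(-1)^{\alpha_j})/\sqrt N$ in $v_Y$ and $(1-\alpha'_j,\alpha'_j)/\sqrt N$ in $v_i'$.

Both vectors have squared norm at most 3. After halving them, we have $[v_Y,v_i']=(G+G_{Y,i}-g_0)/4$. The lemma holds with $\theta=(2-3\lambda/4-g_0)/4$ and $c_0=\lambda/16$. $\blacksquare$

*Proof of Theorem 4.* Let $k=\lfloor(c_0/(16\rho))^2\rfloor$, and take $k$ copies of the channels of Lemma 7. Apply Lemma 5 to all of them with $\gamma=c_0/(8\sqrt k)$.

For $q\le k$ and $i\le\kappa$, let $w_{q,i}$ be the image under $\Psi$ of $v_i'$ placed in copy $q$. Define

$$f_{q,i}=\frac12f_{w_{q,i}}+\frac1{3\sqrt\ell}\mathbf 1_{[0,2L]} .$$

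For a labeling $\mathbf Y=(Y^1,\dots,Y^k)$ of these $k\kappa$ functions, put $w_{\mathbf Y}=k^{-1/2}\Psi(v_{Y^1},\dots,v_{Y^k})$ and

$$u_{\mathbf Y}=\frac14w_{\mathbf Y}-\frac{3\theta}{8\sqrt{k\ell}}(1,\dots,1)\in\mathbb R^\ell .$$

We have $W\le(\kappa^\kappa/\rho)^{O(1)}$, so $\ell\ge2W$ when $C$ is large. Each $f_{q,i}$ is a signal because $1/2+\sqrt2/3<1$. Also $\|u_{\mathbf Y}\|\le1$.

Let $\tau$ be a recording of $f_{q,i}$ at a speed in $[1,1+\eta]$. The windows of $\tau$ realize all lags in $[-W,W]$. The inner products between a constant part and a nonconstant part are $O(\sqrt{W/\ell})$. Together with (6), this gives

$$8h_{u_{\mathbf Y}}(\tau)=\max_t\,(w_{\mathbf Y}\star w_{q,i})(t)-\frac\theta{\sqrt k}+O\big(W^2\eta+\sqrt{W/\ell}\big).$$

For large $C$, the error term is at most $c_0/(4\sqrt k)$.

The maximum of $[v_{Y^q},v_i']$ is nonnegative and is attained in $[0,P)$, where $1-t/T\ge1-\gamma$. By Lemma 5, the maximum in the display is therefore within $2\gamma$ of $k^{-1/2}\max_t[v_{Y^q},v_i'](t)$. With the label $y=2Y_i^q-1$, Lemma 7 now yields

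$$yh_{u_{\mathbf Y}}(\tau)\ge\frac{c_0}{16\sqrt k}\ge\rho .$$

Draw the signal uniformly and the speed uniformly from $[1,1+\eta]$. Choose $\mathbf Y$ uniformly as well. With at most $k\kappa/2$ examples, the test signal is new with probability at least $1/2$. Its label is then independent of everything the learner has seen. So the expected error is at least $1/4$ for some $\mathbf Y$. $\blacksquare$

### A.4 Proof of Theorem 5

The gap-preserving reductions of Papadimitriou and Yannakakis (1991) have linear size. Gap-ETH therefore gives constants $\Delta$ and $\lambda>0$ with the following property: the maximum cut of an $N$-vertex graph of maximum degree $\Delta$ cannot be estimated within $\lambda N$ in randomized time $O(2^{\lambda N})$.

Fix such a graph, with edge set $E$ and maximum cut $\mathrm{MC}$. Fix a constant $k>2\Delta$, and assume $N\ge k$. Implied constants below may depend on $\Delta$ and $\lambda$, but not on $k$.

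**Encoding a cut in $k+1$ shifts.** Greedily partition the vertices into $k$ independent sets of size at most $2\lceil N/k\rceil$. This is possible because, at each step, at most $k/2$ sets are full and at most $\Delta$ contain a neighbor.

A vertex *touches* the set containing it, and an edge touches the sets of its endpoints. Greedily assign to every vertex and edge a position $p(\cdot)\in\{1,\dots,q\}$, with $q=O(N/k)$, so that items touching a common set have different positions.

Let $P=b^q$. For integers $t_0,\dots,t_k$, a vertex $x$ in set $i$, and an edge $e\ni x$, put

$$z_x=z_{p(x)}(t_i-t_0),\qquad z_{x,e}=z_{p(e)}(t_i-t_0).$$

All these angles can be prescribed independently up to an error $2\pi/b$. Define

$$\Xi=B\sum_x\cos2z_x+B\sum_{e}\sum_{x\in e}\cos(z_x-z_{x,e})-\sum_{e=\{x,x'\}}\cos(z_{x,e}-z_{x',e}).$$

If $z_{x,e}=z_x\in\{0,\pi\}$ for all $x\in e$, then $\Xi$ equals $\Xi_0=B(N+2|E|)-|E|$ plus twice the size of the corresponding cut.

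For arbitrary angles, round each $z_x$ to the nearest multiple of $\pi$, and give each $z_{x,e}$ the same rounded value. Consider the distances $r$ on the circle from each $z_x$ to its rounding and from each $z_{x,e}$ to $z_x$. Since $\cos r\le1-r^2/5$ on $[0,\pi]$, each distance costs at least $Br^2/5$ in the first two sums. It gains at most $\Delta r$ in the third. Its net gain is thus at most $5\Delta^2/(4B)$.

There are $O(N)$ such distances. Taking first $B$ and then $b$ to be large constants, we obtain

$$\big|\max_{t_0,\dots,t_k}\Xi-\Xi_0-2\,\mathrm{MC}\big|\le\lambda N/4 . \tag{7}$$

**From shifts to series.** Each term of $\Xi$ has the form $\mu\cos(2\pi\omega(t_i-t_j)/P)$, with $i\neq j$ and $0<\omega<P/2$. Give it a channel with entry $\sqrt{|\mu|}$ in a vector $\tilde v_i$, entry $\mathrm{sign}(\mu)\sqrt{|\mu|}$ in $\tilde v_j$, and entry zero in the other vectors. Then $\|\tilde v_0\|^2=O(N)$, and $\|\tilde v_i\|^2=O(N/k)$ for $i\ge1$.

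Discard zero vectors, and put

$$Z=\sum_i\|\tilde v_i\|=O(\sqrt{kN}),\qquad d_i=\|\tilde v_i\|/Z,\qquad v_i=\tilde v_i/\|\tilde v_i\|.$$

Let $\Gamma$ be the maximum of $\sum_{i,j}d_id_j[v_i,v_j](t_j-t_i)$ over all shifts. Then

$$Z^2\Gamma=\sum_i\|\tilde v_i\|^2+2\max\Xi=O(N). \tag{8}$$

Let $\epsilon=c/\sqrt k$ for a small constant $c$. Apply Lemma 5 with $\gamma=\epsilon^2/2$, and put $w_i=\Psi v_i$. We claim that

$$\Big|\max_{t_0,\dots,t_k}\Big\|\sum_id_i\,w_i[\cdot+t_i]\Big\|^2-\Gamma\Big|\le2\gamma . \tag{9}$$

By Lemma 5, the squared norm is within $\gamma$ of

$$\Sigma=\sum_{i,j}d_id_j\,(1-|t_j-t_i|/T)_+\,[v_i,v_j](t_j-t_i).$$

Shifts in $[0,P)$ that attain $\Gamma$ give $\Sigma\ge\Gamma-\gamma$.

Conversely, take any shifts, and cut $\mathbb Z$ into intervals of length $T$ at a uniform offset. Two shifts fall in the same interval with probability $(1-|t_j-t_i|/T)_+$. For each interval independently, add a uniform residue modulo $P$ to all shifts in it. The expected value of the objective defining $\Gamma$ is then exactly $\Sigma$. Hence $\Sigma\le\Gamma$, which proves (9).

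**The learning problem.** Put $\ell=2W$, $L=4W$ and $\eta=\epsilon/(8W^2)$. Let $D$ choose the signal $f_{w_i}$ with probability $d_i$, a uniform speed in $[1,1+\eta]$, and the label $+1$. For $\nu=1$ we have $\mathrm{SM}_D(g)=\mathbb E\,g(\tau)$, so the optimum is $\max_u\mathbb E\,h_u(\tau)$.

By (6), replacing all speeds by 1 changes this optimum by at most $\epsilon$. At speed 1, the optimum is the largest norm of $\sum_id_ix_i$, where $x_i$ is a window of the $i$-th series. Such a sum is a restriction of a sum of shifts as in (9). Nothing is lost in the restriction when all window positions lie in $[0,P)$. Hence the optimum for $D$ is within $2\epsilon$ of $\sqrt\Gamma$.

Run the supposed algorithm on $D$, and estimate the value of its output within $\epsilon$ by sampling. This determines $\sqrt\Gamma$ within $4\epsilon$. Since $Z\epsilon=O(c\sqrt N)$, equation (8) then determines $\max\Xi$ within $O(cN)$. For small $c$, inequality (7) gives $\mathrm{MC}$ within $\lambda N$.

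Finally, $L/\eta=(kN)^{O(1)}2^{O(N/k)}$ and $1/\epsilon^2=O(k)$. For fixed $k$, the total running time is therefore $2^{N\cdot o(k)/k}$ times a polynomial in $N$. This is $O(2^{\lambda N})$ when $k$ is large enough, a contradiction. $\blacksquare$

## References

S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 1998.

B. Babenko, N. Verma, P. Dollár and S. Belongie. Multiple instance learning with manifold bags. *ICML*, 2011.

A. S. Bandeira, M. Charikar, A. Singer and A. Zhu. Multireference alignment using semidefinite programming. *ITCS*, 2014. arXiv:1308.5256.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.

S. Ben-David and H. U. Simon. Efficient learning of linear perceptrons. *NIPS*, 2000.

G. Chandrasekaran, A. R. Klivans, V. Kontonis, R. Meka and K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. *COLT*, 2024. arXiv:2407.00966.

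I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

J. Grabocka, N. Schilling, M. Wistuba and L. Schmidt-Thieme. Learning time-series shapelets. *KDD*, 2014.

J. Grabocka, M. Wistuba and L. Schmidt-Thieme. Scalable discovery of time-series shapelets. arXiv:1503.03238, 2015.

A. Grossmann and J. Morlet. Decomposition of Hardy functions into square integrable wavelets of constant shape. *SIAM Journal on Mathematical Analysis*, 1984.

J. Hills, J. Lines, E. Baranauskas, J. Mapp and A. Bagnall. Classification of time series by shapelet transformation. *Data Mining and Knowledge Discovery*, 2014.

T. Ko, V. Peddinti, D. Povey and S. Khudanpur. Audio augmentation for speech recognition. *Interspeech*, 2015.

S. Mallat. Group invariant scattering. *Communications on Pure and Applied Mathematics*, 2012.

P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

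M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, 2012.

C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 1991.

J. Peetre. *New Thoughts on Besov Spaces*. Duke University, 1976.

H. Randriambololona. Asymptotically good binary linear codes with asymptotically good self-intersection spans. *IEEE Transactions on Information Theory*, 2013. arXiv:1204.3057.

S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research*, 2012.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.

N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

D. Suehiro, K. Hatano, E. Takimoto, S. Yamamoto, K. Bannai and A. Takeda. Multiple-instance learning by boosting infinitely many shapelet-based classifiers. arXiv:1811.08084, 2018.

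D. Suehiro, K. Hatano, E. Takimoto, S. Yamamoto, K. Bannai and A. Takeda. Theory and algorithms for shapelet-based multiple-instance learning. *Neural Computation*, 2020. arXiv:2006.01130.

L. Ye and E. Keogh. Time series shapelets: a new primitive for data mining. *KDD*, 2009.

T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2002.
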